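# Squares and One Diamond: A Short Proof that Min_SpeedE Captures Each Core Inference Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Min_SpeedE is a knowledge graph embedding model in which all relations share one width. Pavlović and Sallinger (2024) showed that it captures each of seven core inference patterns *exactly and exclusively*: the pattern holds, and no unentailed positive core pattern with a satisfiable body does. Their proof adapts thirteen propositions about the earlier ExpressivE model. We give a short proof that (1) imports no result, (2) uses only equal-sized squares and a single diamond, and (3) reads exclusiveness off a graph with at most three relevant edges. As in the original theorem, patterns are captured one at a time, and the relations within a pattern are distinct. The proof covers every dimensionality, every positive width, and any finite number of further relations.

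## 1 Introduction

Geometric knowledge graph embedding models (gKGEs) treat a triple as true when the embeddings of its two entities fall into a region assigned to its relation. Logical rules thereby become statements about regions, and a standard test of a gKGE is which rules it can enforce without enforcing others (Abboud et al., 2020).

**Proof Problem.** Pavlović and Sallinger (2024) obtain Min_SpeedE from ExpressivE (Pavlović and Sallinger, 2023) by replacing all width parameters with one constant. Their main theorem states that all seven core inference patterns survive this restriction. Its proof (1) takes exactness from seven propositions on ExpressivE, (2) adapts six more for exclusiveness, and (3) supplies new slanted parallelograms for hierarchy, intersection, and composition. For the last two patterns, the reader is asked to repeat the earlier arguments with the new numbers.[^1]

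[^1]: Counts and numbering refer to the anonymous submission version of that paper (Theorem 4.1, Appendices D and E).

*Table 1: Ingredients of the two proofs.*

| | Original proof | This proof |
|---|---|---|
| Propositions imported or adapted from ExpressivE | 13 | **0** |
| Propositions on exclusiveness | 7 | **1** |
| Slanted regions given numerically | 8 | **1** |

**Challenge and Methodology.** The work lies in exclusiveness, since every unwanted pattern must be ruled out. We place the regions so that rounding turns each relation into a single edge of a directed graph. Most unwanted patterns then fail because the graph lacks the edges they need.

**Contribution.** We reprove the theorem from the definitions (Table 1). Our configurations have no empty relation, and the body of each positive target pattern is satisfiable, so these patterns are not captured vacuously.

**Organization.** Section 2 credits earlier work, and Section 3 fixes the definitions. Section 4 states the theorem and gives the construction, which Section 5 verifies. Sections 6 and 7 conclude and list limitations. The appendix matches our notation to the original definition of capturing and records a variant for composition.

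## 2 Related Work

We discuss the work on region-based models that is closest to our argument.

**Parallelograms.** Pavlović and Sallinger (2023) express symmetry and inversion by reflection, and hierarchy and intersection by containment. They treat composition through a convex region derived from the two body relations, which we do not need. Pavlović and Sallinger (2024) observe that slopes can shrink a region whose width is fixed. Our diamond is an instance of their observation.

**Boxes and Octagons.** Exact and exclusive capturing goes back to BoxE (Abboud et al., 2020). Box²EL (Jackermeier et al., 2024) models composition by comparing the head box of the first body relation and the tail box of the second with those of the implied relation; see also Bourgaux et al. (2024). Our three squares for composition use the same idea. Charpenay and Schockaert (2024) capture certain sets of rules with octagons, and report that learned ExpressivE regions are mostly diamonds, bands, or squares. Their octagons vary freely in size, so their results do not directly apply to a shared width.

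**Rules as Graphs.** Reading variables as vertices and atoms as edges is the canonical database idea of Chandra and Merlin (1977). Pavlović et al. (2024) build embeddings from *rule graphs* for a different model, with vertices indexing blocks of coordinates. Our vertices are positions on one axis.

**Our work** combines these ideas into a direct proof for the fixed-width model. Apart from the original, we know of no other proof of the theorem.

## 3 Background

### 3.1 Inference Patterns

Let $\boldsymbol R$ be a finite set of relations. For pairwise distinct $r_1,r_2,r_3\in\boldsymbol R$, the *core patterns* are:

| Name | Pattern |
|---|---|
| Symmetry | $r_1(X,Y)\Rightarrow r_1(Y,X)$ |
| Inversion | $r_1(X,Y)\Leftrightarrow r_2(Y,X)$ |
| Composition | $r_1(X,Y)\wedge r_2(Y,Z)\Rightarrow r_3(X,Z)$ |
| Hierarchy | $r_1(X,Y)\Rightarrow r_2(X,Y)$ |
| Intersection | $r_1(X,Y)\wedge r_2(X,Y)\Rightarrow r_3(X,Y)$ |
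| Anti-symmetry | $r_1(X,Y)\wedge r_1(Y,X)\Rightarrow\bot$ |
| Mutual exclusion | $r_1(X,Y)\wedge r_2(X,Y)\Rightarrow\bot$ |

The first five are called *positive*. The premise of an implication is its *body*, and the conclusion is its *head*. Inversion is read as two implications.

### 3.2 The Min_SpeedE Model

**Representation.** Fix a dimensionality $d\ge1$ and a width $w>0$. A *configuration* gives each relation $r$ centers $\boldsymbol c^h,\boldsymbol c^t\in\mathbb R^d$ and slopes $\boldsymbol s^h,\boldsymbol s^t\in\mathbb R^d$. For $\boldsymbol x,\boldsymbol y\in\mathbb R^d$, the atom $r(\boldsymbol x,\boldsymbol y)$ is true iff, in every coordinate $k$,

$$|x_k-c^h_k-s^t_k\,y_k|\le w\quad\text{and}\quad|y_k-c^t_k-s^h_k\,x_k|\le w.\tag{1}$$

The pairs satisfying (1) form the *region* of $r$.

**Capturing.** A pattern *holds* in a configuration if it is true for all choices of vectors for its variables. It is *active* if some choice makes its body true (for inversion, either side).

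**Definition 3.1.** A configuration captures $\psi$ *exactly* if $\psi$ holds. It captures $\psi$ *exactly and exclusively* if, in addition, every positive pattern over $\boldsymbol R$ that holds and is active is entailed by $\psi$.

This is the definition of Pavlović and Sallinger (2024), phrased with vectors instead of entities (see Appendix A).

## 4 The Methodology

**Theorem 4.1.** *Let $d\ge1$ and $w>0$, and let $\psi$ be a core pattern over a finite set $\boldsymbol R$ of relations. Some Min_SpeedE configuration of dimensionality $d$ and width $w$ captures $\psi$ exactly and exclusively. Moreover, all its regions are non-empty, and $\psi$ is active if it is positive.*

SpeedE has the same truth condition (1), and ExpressivE allows all widths to be equal. The theorem therefore applies to both models as well.

We build the configuration for $d=w=1$. Proposition 5.1 transfers it to all other values.

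### 4.1 Squares and Diamonds

We use two kinds of regions:

$$\begin{aligned}\square(a,b)&=\{(x,y):|x-a|\le1,\ |y-b|\le1\},\\ \Diamond(a,b)&=\{(x,y):|x-a|+|y-b|\le1\}.\end{aligned}$$

The square is (1) with centers $c^h=a$, $c^t=b$ and zero slopes. The diamond is (1) with $c^h=a-b$, $c^t=a+b$, $s^t=1$, and $s^h=-1$. Indeed, for $p=x-a$ and $q=y-b$, these parameters give $|p-q|\le1$ and $|p+q|\le1$, which together say $|p|+|q|\le1$.

**Construction.** Number the relations $r_1,\dots,r_n$ so that $\psi$ reads as in Section 3.1. If $\psi$ is positive, give its relations the regions in its row of Table 2. Give every remaining relation $r_j$ the *default* region $\square(100j,\,100j+10)$. For anti-symmetry and mutual exclusion, all relations receive their default regions.

*Table 2: Regions for the positive patterns, and the resulting edges.*

| Target $\psi$ | $r_1$ | $r_2$ | $r_3$ | Edges |
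|---|---|---|---|---|
| Symmetry | $\square(0,0)$ | | | $0\to0$ |
| Inversion | $\square(0,10)$ | $\square(10,0)$ | | $0\to10,\ 10\to0$ |
| Composition | $\square(0,10)$ | $\square(10,20)$ | $\square(0,20)$ | $0\to10,\ 10\to20,\ 0\to20$ |
| Hierarchy | $\Diamond(0,10)$ | $\square(0,10)$ | | $0\to10$ twice |
| Intersection | $\square(-\frac12,10)$ | $\square(\frac12,10)$ | $\square(0,10)$ | $0\to10$ three times |

### 4.2 Relations as Edges

Write $[x]$ for the multiple of 10 nearest to $x$. All points $(x,y)$ of one region round to the same pair $([x],[y])$, which we view as a directed edge. Thus each relation has one edge, and

$$r(x,y)\text{ is true}\quad\Longrightarrow\quad\text{the edge of }r\text{ is }[x]\to[y].\tag{2}$$

A default edge $100j\to100j+10$ is not a loop and shares no endpoint with any other edge.

**Intuition.** Each row of Table 2 draws its own pattern, with $X,Y,Z$ placed at $0,10,20$ (and $X=Y=0$ for symmetry). By (2), an active pattern can hold only if its drawing occurs among the edges. Only parallel edges require a second look at the regions.

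**Key Insight.** Hierarchy is the only core pattern that needs a non-zero slope. Table 2 uses none elsewhere. Conversely, with zero slopes all regions are translates of one cube, so any hierarchy that holds brings its converse with it.

## 5 Proof of Theorem 4.1

**Proposition 5.1 (Dimensionality and Width).** *Given a configuration of dimensionality 1 and width 1, there is one of any dimensionality $d\ge1$ and width $w>0$ with the same non-empty relations, in which the same core patterns hold and the same ones are active.*

*Proof.* Multiply all centers by $w$ and repeat every parameter in all $d$ coordinates. By (1), $r(\boldsymbol x,\boldsymbol y)$ is now true iff $r(x_k/w,\,y_k/w)$ is true in the given configuration for every $k$. Hence replacing each number $x$ by the vector $(wx,\dots,wx)$ preserves the truth value of every atom. Conversely, vectors that satisfy a body satisfy it in every coordinate, and if they violate the head, they do so in some coordinate. ∎

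**Proposition 5.2 (Exactly).** *In the configuration of Section 4.1, $\psi$ holds. If $\psi$ is positive, it is active.*

*Proof.*

- *Symmetry and inversion.* We have $(x,y)\in\square(a,b)$ iff $(y,x)\in\square(b,a)$.
- *Composition.* The body gives $|x|\le1$ and $|z-20|\le1$, which is the head.
- *Hierarchy.* We have $\Diamond(0,10)\subseteq\square(0,10)$.
- *Intersection.* The body gives $|x|\le\frac12$ and $|y-10|\le1$, which implies the head.
- *Anti-symmetry and mutual exclusion.* By (2), the first body atom gives $[x]=100$. The second gives $[x]=110$ or $[x]=200$, respectively, so the body is never true.

The body of a positive $\psi$ is true at $(X,Y,Z)=(0,10,20)$, or at $X=Y=0$ for symmetry. ∎

**Proposition 5.3 (Exclusively).** *In the configuration of Section 4.1, every positive pattern $\phi$ that holds and is active is equivalent to $\psi$.*

*Proof.* Choose numbers that make the body of $\phi$ true. Since $\phi$ holds, they make all its atoms true. By (2), the edges of the relations in $\phi$ are then arranged like these atoms. In particular, each of them is a loop or shares an endpoint with another, so none is a default edge. Hence $\psi$ is positive, and the relations of $\phi$ come from its row of Table 2.

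1. *$\phi$ is a symmetry pattern.* It needs a loop. Only the symmetry row has one, and there $\phi=\psi$.

2. *$\phi$ is an inversion pattern.* It needs two opposite edges. Only the inversion row has them, and there $\phi$ is $\psi$ up to exchanging its sides.

3. *$\phi$ is a composition pattern.* It needs three edges, the second starting where the first ends. Two rows have three edges. The intersection row has no such consecutive pair. In the composition row, the only one is $(r_1,r_2)$, which leaves $r_3$ for the head. So $\phi=\psi$.

4. *$\phi$ is a hierarchy or intersection pattern.* It needs two or three parallel edges, so only the last two rows are possible.
   - In the hierarchy row, the only candidate besides $\psi$ is its converse. This fails at the corner $(1,11)$ of the square.
   - In the intersection row, no hierarchy holds, since distinct squares of equal size are never nested. An intersection pattern with head $r_2$ fails at $(-1,10)$, and one with head $r_1$ fails at $(1,10)$. So the head is $r_3$, and $\phi$ is $\psi$ up to the order of its body. ∎

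Squares and diamonds are non-empty, so Propositions 5.2 and 5.3 prove Theorem 4.1 for $d=w=1$. Proposition 5.1 gives the general case. ∎

## 6 Conclusion

Each core pattern can be captured in Min_SpeedE by a configuration of squares and at most one diamond. Exactness then reduces to comparing intervals. Exclusiveness reduces to inspecting at most three edges, the fact that distinct equal-sized squares are not nested, and three test points.

## 7 Limitations

Like the original theorem, ours concerns one target pattern at a time and asserts that a configuration exists. It says nothing about arbitrary sets of patterns or about what training finds. Exclusiveness refers to active positive core patterns only, and other rules may hold. For example, the square used for symmetry is also transitive.

## A Definition of Capturing

Pavlović and Sallinger (2024) work with a finite entity set $\boldsymbol E$. For them, $\psi$ is captured exactly if every ground pattern in its deductive closure is respected under every assignment of vectors to entities. It is captured exclusively if no unentailed positive pattern is captured, apart from those whose body is never satisfied.

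**Equivalence.** If $\psi$ holds in our sense, then under any assignment the true triples form a model of $\psi$, and hence of all its consequences. Conversely, if $|\boldsymbol E|\ge3$, any vectors that satisfy a body or violate a pattern can be assigned to distinct entities. So the two definitions agree.

**Fewer Entities.** Our configurations also meet the original definition when $|\boldsymbol E|\le2$. The first implication above is unaffected. Proposition 5.3 starts from one instance in which all atoms of $\phi$ are true, and a captured pattern with a satisfied ground body provides it. The only counterexamples occur in Case 4, and each is a single pair. There, the satisfied body lies on an edge $0\to10$, so two distinct entities exist to which the pair can be assigned. The argument of Proposition 5.1 applies unchanged to entity assignments.

## B Strict Composition

In Table 2, the region of $r_3$ equals the composite of $r_1$ and $r_2$. Definition 3.1 permits this, but the inclusion can also be made strict. Take $r_1=\Diamond(0,10)$ and $r_2=\Diamond(11,20)$, and keep $r_3=\square(0,20)$.

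The body still gives $|x|\le1$ and $|z-20|\le1$, and it is true at $(0,11,20)$. The edges are unchanged, so Proposition 5.3 applies as before. The point $(1,21)$ lies in $r_3$ but not in the composite, because $r_1(1,y)$ forces $y=10$, while $r_2(y,21)$ forces $y=11$.
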